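\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\emp{\emptyset}
\def\h{\hfill\square}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\spn}{span}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Generalized Differentiation and Duality in Infinite Dimensions\\ beyond Polyhedral Convexity}
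\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Cuong, Mordukhovich, Nam, and Sandine proved that in locally convex topological vector (LCTV) spaces the normal cone intersection rule, the subdifferential and conjugate sum rules, and Fenchel strong duality hold under a one-sided quasi-relative interior condition, provided that one of the two objects is polyhedral. For each of these results we replace polyhedrality by a condition that is necessary and sufficient. A convex set with at least two points satisfies the normal cone rule with every qualified partner exactly when its cones of feasible directions are polyhedral. Here it suffices to test closed partners, and in Fr\'echet spaces compact ones. The functions that satisfy strong duality with every qualified partner are described by three conditions on the facial structure of their domains and on affine minorants. They include the quadratic-over-linear function and indicators of sets given by infinitely many irredundant inequalities. We also determine all convex sets for which the separation theorem of Rockafellar, Ng, and Song is valid.}

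\section{Introduction}

Calculus rules of convex analysis rest on separation, and their qualification conditions come from the separation theorem being used. In finite dimensions one normally asks that two relative interiors intersect. Rockafellar \cite[Theorem~20.2]{r} showed that for a polyhedral set the relative interior can be replaced by the set itself. This is why linear constraints need no strict feasibility in duality theory.

The \emph{quasi-relative interior} of Borwein and Lewis \cite{bl} carries this principle to infinite dimensions. Ng and Song \cite{ns} extended Rockafellar's theorem to LCTV spaces. Cuong, Mordukhovich, Nam, and Sandine \cite{cmns} then obtained the normal cone intersection rule for a polyhedron $P$ and any convex set $\Omega$ with $P\cap\qri(\Omega)\ne\emp$. They also proved sum rules and strong duality for a polyhedral function $f$ and any proper convex function $g$ with $\dom(f)\cap\qri(\dom(g))\ne\emp$. Later Luan, Nam, Thieu, and Yen \cite{lnty} showed by examples that the separation theorem fails for generalized polyhedra, and they derived calculus rules for a polyhedral object paired with a generalized polyhedral one. This leaves the following question: \emph{Exactly which convex sets and functions can take the place of the polyhedral ones?}

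We answer it in every Hausdorff LCTV space, with no closedness or continuity assumption. The main results are Theorem~\ref{normal} for normal cones and Theorems~\ref{sandwich} and~\ref{duality} for functions. Theorems~\ref{separation}, \ref{subdiff}, and~\ref{support} treat separation, subdifferentials, and support functions. The answers differ. Polyhedra, sets with the separation property, sets with the support function rule, and sets with the normal cone rule form four strictly increasing classes. A function can have the duality property even though its domain belongs to none of them.

The closest converse result that we know is Mirkil's finite-dimensional characterization of polyhedral cones by closed projections and by extension of positive functionals \cite{mirkil}; see also Klee \cite{klee59}. We use it for finite-dimensional sections. The remaining work in Sections~3 and~4 is to exclude infinite codimension, which sections do not detect. Closedness conditions on conjugate epigraphs \cite{bw06,bj} and the extension theorems of \cite{al} concern given data, whereas our conditions involve one object and cover all its partners. The gap between the normal cone and support function rules in Euclidean spaces was studied in \cite{et}. Our reduction to a face follows the idea of Borwein and Wolkowicz \cite{bw81}, and our extension condition is a counterpart for functions of the notion of a nice cone \cite{pataki}. Scott \cite{scott} uses facial reduction to remove qualification conditions by modifying the formulas. Here the classical formulas are kept.

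Section~2 contains notation and three geometric lemmas. Section~3 deals with separation and Section~4 with normal cones. In Section~5 we prove a sandwich theorem, derive the subdifferential sum rule, and give examples. Section~6 concerns conjugate calculus and duality.

\section{Preliminaries}

All LCTV spaces are real and Hausdorff. Linear and affine functions are continuous only when this is stated. Cones are convex and contain the origin. For a convex set $\Omega\subset X$ put $\cone(\Omega):=\{tx\mid t\ge0,\ x\in\Omega\}$ and
\begin{align*}
\qri(\Omega)&:=\big\{x\in\Omega\;\big|\;\overline{\cone(\Omega-x)}\text{ is a subspace}\big\},\\
N(\ox;\Omega)&:=\big\{x^*\in X^*\;\big|\;\la x^*,x-\ox\ra\le0\text{ for all }x\in\Omega\big\},\quad \ox\in\Omega.
\end{align*}
The polar of a cone $K$ is $K^\circ:=N(0;K)$, and $K^\perp$ is its annihilator. We write $\delta_\Omega$ and $\sigma_\Omega$ for the indicator and support functions, $f^*$ for the Fenchel conjugate, and $\dom(f):=\{f<\infty\}$. A set is \emph{polyhedral} if it is an intersection of finitely many closed half-spaces (possibly none), and a function is polyhedral if its epigraph is. Sets $P$ and $\Omega$ are \emph{separated by a closed hyperplane not containing} $\Omega$ if there are $x^*\in X^*$ and $\alpha\in\R$ with
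\begin{equation}\label{sep}
\sup_Px^*\le\alpha\le\inf_\Omega x^*\quad\text{and}\quad\alpha<\sup_\Omega x^*.
\end{equation}

We need the following three known results.

\begin{Theorem}\label{known}\leavevmode
\begin{enumerate}
\item {\rm\cite{mirkil,klee59}} If $K$ is a cone in a finite-dimensional space and $K+E$ is closed for every subspace $E$, then $K$ is polyhedral.
\item {\rm\cite[Proposition~2.10]{bl}} If $\pi\colon X\to\R^n$ is linear and continuous and $\Omega$ is convex with $\qri(\Omega)\ne\emp$, then $\pi(\qri(\Omega))=\ri(\pi(\Omega))$.
\item {\rm\cite[Theorem~4.1]{cmns}} If $P$ is polyhedral, $\Omega$ is convex, and $P\cap\qri(\Omega)\ne\emp$, then $N(\ox;P\cap\Omega)=N(\ox;P)+N(\ox;\Omega)$ for all $\ox\in P\cap\Omega$.
\end{enumerate}
\end{Theorem}

Besides the usual separation theorems, we use the algebraic Hahn--Banach theorem in the following form; see, e.g., \cite{z}.
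\begin{itemize}[leftmargin=3em]
\item[(HB)] If $\nu\colon V\to[-\infty,\infty]$ is convex on a vector space $V$, $\nu(0)$ is finite, and $\cone(\dom(\nu))=V$, then $\nu\ge\nu(0)+\lambda$ for some linear functional $\lambda$ on $V$.
\end{itemize}

Given a convex set $P$ and $x\in P$, define
\[
K_x:=\cone(P-x),\quad M_x:=K_x\cap(-K_x),\quad A_x:=x+M_x,\quad F_x:=P\cap A_x.
\]
Thus $F_x$ is the face generated by $x$, and $\cone(F_x-x)=M_x$. The set $P$ is \emph{quasi-polyhedral} if $K_x$ is polyhedral for every $x\in P$; cf.\ \cite{klee59}. The first lemma collects standard facts.

\begin{Lemma}\label{faces}
Let $x,y\in P$, and let $z=(1-t)x+ty$ with $0<t<1$.
\begin{enumerate}
\item We have $K_x\subset K_z$ and $x,y\in F_z$.
\item If $y\in F_x$, then $M_y\subset M_x$ and $F_y\subset F_x$.
\item If $x\in\qri(P)$, then $z\in\qri(P)$.
\item If $P$ is closed and $x+u\in A_x\setminus P$, then some $x'\in F_x\cap[x,x+u]$ has $M_{x'}\ne M_x$.
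\end{enumerate}
\end{Lemma}
{\bf Proof.} If $x+su\in P$, then $z+(1-t)su\in P$. Also $\pm(y-x)\in K_z$, which proves (a). If $x\ne y\in F_x$, then $x$ lies strictly between $y$ and another point of $P$. Hence $K_y\subset K_x$ by (a), and (b) follows. In (c) the subspace $\overline{K_x}$ contains $P-P$, so $\overline{K_z}=\overline{K_x}$. In (d) let $x'$ be the last point of the segment that belongs to $P$. Then $u\in M_x\setminus K_{x'}$. $\h$

\medskip
Call a cone \emph{finitely polyhedral} if its intersection with each finite-dimensional subspace $G$ is polyhedral in $G$.

\begin{Lemma}\label{avoid}
Let $K\subset X$ be a finitely polyhedral cone, and let $M:=K\cap(-K)$.
\begin{enumerate}
\item If $M$ has finite codimension, then $K$ is defined by finitely many homogeneous linear inequalities. If $M$ is also closed, then $K$ is polyhedral.
\item If $M$ has infinite codimension, then $W\cap K=\{0\}$ for some infinite-dimensional subspace $W$.
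\end{enumerate}
\end{Lemma}
{\bf Proof.} Let $Z$ be an algebraic complement of $M$, so that $K=M+(K\cap Z)$. For (a), compose the functionals defining $K\cap Z$ with the projection onto $Z$ along $M$. This projection is continuous when $M$ is closed.

For (b), let $E\subset Z$ be a finite-dimensional subspace with $E\cap K=\{0\}$. Choose a subspace $G$ with $E\subset G\subset Z$ and $\dim(G/E)=2$. The image $C$ of $K\cap G$ in $G/E$ is polyhedral and so closed. If $k,k'\in K\cap G$ and $k+k'\in E$, then $k+k'=0$, whence $k\in M\cap Z=\{0\}$. Thus $C\cap(-C)=\{0\}$. Since a circle is connected, some $w\in G$ has its image outside $C\cup(-C)$. Then $w\notin E$ and $(E+\R w)\cap K=\{0\}$. Start from $E=\{0\}$, repeat this step, and take the union. $\h$

\begin{Lemma}\label{chain}
Let $x_0,x_1,\ldots$ be points of a convex set $P$. Suppose for every $n$ that $K_{x_n}$ is defined by finitely many homogeneous linear inequalities, that $x_{n+1}\in F_{x_n}$, and that $M_{x_{n+1}}\ne M_{x_n}$. Then there is an affine function $\varphi$ on $A_{x_0}$ such that $\varphi(x_0)=1$, $\varphi(x_n)\to0$, and
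\[
\varphi(y)>0\quad\text{whenever }y\in F_{x_0}\text{ and }M_y\text{ has finite codimension}.
\]
If $P$ is a cone, then $A_{x_0}=M_{x_0}$ and $\varphi$ is linear.
\end{Lemma}
{\bf Proof.} Adding the functionals that define $K_{x_j}$ gives a linear functional $\lambda_j$ that is nonnegative on $K_{x_j}$ and vanishes there exactly on $M_{x_j}$. Hence $\varphi_j:=\lambda_j(\cdot-x_j)$ is nonnegative on $P$ and vanishes there exactly on $F_{x_j}$. Lemma~\ref{faces}(b) shows that $x_0\notin F_{x_j}$ for $j\ge1$, so we may normalize $\varphi_j(x_0)=1$ for these $j$.

For $x\in A_{x_0}$ there is $t>0$ with $x_0\pm t(x-x_0)\in P$, which yields $|\varphi_j(x)-1|\le1/t$. Thus $c(x):=\sup_{j\ge1}|\varphi_j(x)|$ is finite. Choose $1=r_0>r_1>\cdots$ with $r_n\to0$ and $c(x_n)r_n\to0$, and put
\[
\varphi:=\sum_{j\ge1}(r_{j-1}-r_j)\varphi_j\quad\text{on }A_{x_0}.
\]
Then $\varphi(x_0)=1$. Since $\varphi_j(x_n)=0$ for $j\le n$, we have $0\le\varphi(x_n)\le c(x_n)r_n$. A zero $y\in F_{x_0}$ of $\varphi$ lies in every $F_{x_j}$, so $M_y\subset\bigcap_jM_{x_j}$ has infinite codimension. If $P$ is a cone, then every $F_{x_j}$ contains $0$, which gives the last assertion. $\h$

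\medskip
Finally, we recall the classical construction of a ubiquitous convex set; cf.\ \cite{klee51}. For linearly independent vectors $w_0,w_1,\ldots$ let
\begin{equation}\label{U}
U:=\big\{t_0w_0+\cdots+t_nw_n\;\big|\;n\ge1,\ t_i\in\R,\ t_n>0\big\}.
\end{equation}
This set is convex, invariant under positive scalars, and disjoint from $\R w_0$. It contains the countably many vectors
\begin{equation}\label{gen}
\pm w_n+j^{-1}w_{n+1},\quad n\ge0,\ j\ge1.
\end{equation}
Both $U$ and the convex cone generated by \eqref{gen} are therefore dense in $\spn\{w_n\}$.

\section{The Exact Scope of the Polyhedral Separation Theorem}

Our first theorem shows that the property established for polyhedra in \cite{ns} forces a set to depend on finitely many coordinates, although it does not force polyhedrality.

\begin{Theorem}{\bf(sets with the separation property).}\label{separation}
For a nonempty convex set $P$ in an LCTV space $X$ the following are equivalent:
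\begin{enumerate}
\item For every convex set $\Omega$ with $\qri(\Omega)\ne\emp$, we have $P\cap\qri(\Omega)=\emp$ if and only if $P$ and $\Omega$ are separated by a closed hyperplane not containing $\Omega$.
\item $P=\pi^{-1}(Q)$, where $\pi$ is a continuous linear mapping onto a finite-dimensional space $Z$, the set $Q\subset Z$ is quasi-polyhedral, and $Q+E$ is closed for every subspace $E\subset Z$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Assume (a). Let $L$ be any subspace and $y\notin P+L$. Applying \eqref{sep} to $\Omega=y+L$ gives $x^*\in L^\perp$ with $\sup_Px^*<\la x^*,y\ra$. Therefore
\begin{equation}\label{closedsum}
P+L\ \text{ is closed for every subspace }L\subset X.
\end{equation}
In particular, $P$ is closed.

Next we show that $P$ is quasi-polyhedral. Fix $x\in P$, a finite-dimensional subspace $E$, and $v\notin K_x+E$. The set $\Omega=x+E+(0,\infty)v$ equals its quasi-relative interior and misses $P$. Since $x\in\overline\Omega$, in \eqref{sep} we must have $\alpha=\la x^*,x\ra$, $x^*\in K_x^\circ\cap E^\perp$, and $\la x^*,v\ra>0$. Hence $K_x+E$ is closed. For a finite-dimensional subspace $G\supset E$ we have $(K_x\cap G)+E=(K_x+E)\cap G$. By Theorem~\ref{known}(a), the closed cone $K_x$ is finitely polyhedral.

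If $M_x$ had infinite codimension, Lemma~\ref{avoid}(b) would give independent vectors $w_n$ whose span meets $K_x$ only at $0$. With $U$ from \eqref{U}, the set $\Omega=x+U$ equals its quasi-relative interior and misses $P$. By density, any $x^*\in X^*$ bounded below on $\Omega$ has the constant value $\la x^*,x\ra$ there, so \eqref{sep} is impossible. Thus $K_x$ is polyhedral by Lemma~\ref{avoid}(a).

We claim that $A_x\subset P$ for some $x\in P$. Otherwise Lemma~\ref{faces}(d) produces a sequence as in Lemma~\ref{chain}. For the resulting function $\varphi$, the set $I:=\varphi(F_{x_0})$ has the unattained infimum $0$. Let $L\subset M_{x_0}$ be the kernel of the linear part of $\varphi$. Then $(P+L)\cap A_{x_0}=\varphi^{-1}(I)$. Its intersection with a line on which $\varphi$ is not constant is not closed, contrary to \eqref{closedsum}.

Take $x$ with $A_x\subset P$. Since $P$ is closed and convex, $P+M_x=P$. Let $Z$ be a complement of the closed finite-codimensional subspace $M_x$, let $\pi$ be the projection onto $Z$ along $M_x$, and put $Q:=P\cap Z$. Then $\cone(Q-y)=K_y\cap Z$ for $y\in Q$, and $Q+E=(P+E)\cap Z$ for $E\subset Z$. This proves (b).

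Assume now (b). Suppose that \eqref{sep} holds and $y\in P\cap\qri(\Omega)$. Then $\la x^*,y\ra=\alpha$ and $x^*\ge0$ on the subspace $\overline{\cone(\Omega-y)}$. Hence $x^*=\alpha$ on $\Omega$, a contradiction.

Conversely, let $P\cap\qri(\Omega)=\emp$, and put $D:=\pi(\Omega)$ and $A:=\aff(D)$. Theorem~\ref{known}(b) gives $Q\cap\ri(D)=\emp$. It suffices to separate $Q$ and $D$ by a hyperplane not containing $D$. If $Q\cap A=\emp$, we strictly separate $0$ from the closed set $Q-A$.

Otherwise there is a nonconstant affine function $\ell$ on $A$ with $\sup_{Q\cap A}\ell\le\inf_D\ell$. Let $E$ be the kernel of its linear part, and let $v$ be a direction of $A$ along which $\ell$ increases. The set $(Q+E)\cap A=\ell^{-1}(\ell(Q\cap A))$ is closed, so $\ell$ attains its maximum over $Q\cap A$ at some point $q$. Then $D\subset q+E+[0,\infty)v$, and the maximality of $\ell(q)$ gives $v\notin\cone(Q-q)+E$. The last cone is polyhedral, so some linear functional $u$ is nonpositive on it and positive at $v$. The hyperplane $\{u=u(q)\}$ separates $Q$ and $D$. It does not contain $A$, and hence does not contain $D$. $\h$

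\begin{Example}\label{parabola}{\rm
Let $Q\subset\R^2$ be the epigraph of the piecewise linear function that interpolates $t^2$ at the integers. It is closed and quasi-polyhedral, and every linear function bounded above on it attains its supremum. Thus $Q$ satisfies Theorem~\ref{separation}(b) without being polyhedral.}
\end{Example}

\section{Quasi-Polyhedral Normal Cone Intersection Rule}

The sufficiency part of the next theorem is a localization of Theorem~\ref{known}(c). Its main content is that the resulting assumption cannot be weakened in any space, even for closed partners. Singletons are excluded because they satisfy the rule trivially.

\begin{Theorem}{\bf(characterization of the normal cone rule).}\label{normal}
Let $P$ be a convex set with at least two points in an LCTV space $X$, and let $\ox\in P$. Consider the equality
\begin{equation}\label{rule}
N(\ox;P\cap\Omega)=N(\ox;P)+N(\ox;\Omega).
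\end{equation}
The following are equivalent:
\begin{enumerate}
\item The cone $\cone(P-\ox)$ is polyhedral.
\item \eqref{rule} holds for every convex set $\Omega\ni\ox$ with $P\cap\qri(\Omega)\ne\emp$.
\item \eqref{rule} holds for every closed convex set $\Omega$ with $\ox\in\qri(\Omega)$.
\end{enumerate}
If $X$ is a Fr\'echet space, then ``closed'' can be replaced by ``compact'' in {\rm(c)}.
\end{Theorem}
{\bf Proof.} Let $\ox=0$ and $K:=\cone(P)\ne\{0\}$. Since $\cone(P\cap\Omega)=K\cap\cone(\Omega)$, neither side of \eqref{rule} changes when $P$ is replaced by $K$. Thus (a) implies (b) by Theorem~\ref{known}(c), and (b) clearly implies (c). Assume (c), or its compact version if $X$ is Fr\'echet. We may suppose that $P=K$, so that $K_v=K+\R v$ for $v\in K$.

\emph{Step 1: $K$ is closed and finitely polyhedral.} Taking for $\Omega$ a compact ball about $0$ in a finite-dimensional subspace $E$ gives
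\begin{equation}\label{section}
(K\cap E)^\circ=K^\circ+E^\perp.
\end{equation}
For $v\notin K$ and $E=\R v$, the left-hand side contains a functional positive at $v$, and hence so does $K^\circ$. Thus $K$ is closed.

By \eqref{section}, the set $K^\circ|_E$ of restrictions is the polar of $K\cap E$ in $E^*$, so it is closed. Let $G\subset X$ be a finite-dimensional subspace. Each subspace $S\subset G^*$ is the annihilator of some $E\subset G$, and $K^\circ|_G+S$ is the preimage of $K^\circ|_E$ under restriction. Hence $K^\circ|_G$ is polyhedral by Theorem~\ref{known}(a), and so is its polar $K\cap G$. Every $K_v$ is finitely polyhedral as well, because
\[
K_v\cap G=\big[\big(K\cap(G+\R v)\big)+\R v\big]\cap G.
\]
If $M_0$ has finite codimension, (a) follows from Lemma~\ref{avoid}(a). We assume that its codimension is infinite and derive a contradiction.

\emph{Step 2: there are $x^*\in X^*$ and a countably generated cone $C$ such that}
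\begin{equation}\label{bad}
\overline C\text{ is a subspace},\qquad C\cap K=\{0\},\qquad x^*\notin K^\circ+C^\perp.
\end{equation}
Suppose first that $M_v$ has infinite codimension for some $v\in K\setminus\{0\}$. By Lemma~\ref{avoid}(b) there are independent vectors $w_1,w_2,\ldots$ whose span meets $K+\R v$ only at $0$. Put $w_0:=v$. The whole sequence is independent, and its span meets $K$ in a subset of $\R v$. The cone $C$ generated by \eqref{gen} therefore satisfies $C\cap K=\{0\}$, and $\overline C$ is a subspace containing $v$. Every element of $K^\circ+C^\perp$ is nonpositive at $v$, so any $x^*$ with $\la x^*,v\ra>0$ will do.

Suppose now that $M_v$ has finite codimension for all $v\in K\setminus\{0\}$. Since $M_v=M_0$ for $v\in M_0$, we get $M_0=\{0\}$. Thus the closed cone $K$ contains no line. Choose $x_0\in K$ and $x^*\in X^*$ with $\la x^*,x_0\ra=1$. Given $x_n\in K$ with $\la x^*,x_n\ra=1$, the infinite-dimensional space $M_{x_n}$ contains a nonzero vector $u$ with $\la x^*,u\ra=0$. After multiplying $u$ by a real number we have $x_n+u\notin K$. Lemma~\ref{faces}(d) gives $x_{n+1}\in F_{x_n}$ with $M_{x_{n+1}}\ne M_{x_n}$ and $\la x^*,x_{n+1}\ra=1$.

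By Lemmas~\ref{avoid}(a) and~\ref{chain}, there is a linear functional $\varphi$ on $M_{x_0}$ that is positive on $(K\cap M_{x_0})\setminus\{0\}$ and satisfies $\varphi(x_0)=1$ and $\varphi(x_n)\to0$. Put
\[
l_n:=x_n-\varphi(x_n)x_0,\qquad C:=\spn\{l_n\}\subset\ker\varphi.
\]
Then $C\cap K=\{0\}$. If $x^*=y^*+z^*$ with $y^*\in K^\circ$ and $z^*\in C^\perp$, then
\[
1-\varphi(x_n)=\la x^*,l_n\ra=\la y^*,l_n\ra\le-\varphi(x_n)\la y^*,x_0\ra.
\]
Letting $n\to\infty$ gives $1\le0$. This proves \eqref{bad}.

\emph{Step 3: passage to a closed set.} Let $c_1,c_2,\ldots$ generate $C$. The closed sets $B_n:=K\cap\{x^*\ge1/n\}$ miss $C$. Starting from $V_0:=X$, choose successively numbers $\varepsilon_n>0$ and closed convex neighborhoods $V_n\subset V_{n-1}$ of $0$ such that
\[
\varepsilon_nc_n\in V_{n-1},\qquad(\Omega_n+V_n)\cap B_n=\emp,\quad\text{where }\Omega_n:=\co\{0,\varepsilon_1c_1,\ldots,\varepsilon_nc_n\}.
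\]
This is possible because $\Omega_n$ is a compact subset of $C$. Let $\Omega$ be the closure of $\bigcup_n\Omega_n$. The closed convex set $\Omega_n+V_n$ contains $0$ and all $\varepsilon_jc_j$, so it contains $\Omega$. Hence $\Omega$ misses every $B_n$, which means that $x^*\in N(0;K\cap\Omega)$. On the other hand, $\overline{\cone(\Omega)}=\overline C$, so $0\in\qri(\Omega)$ and $N(0;\Omega)=C^\perp$. By \eqref{bad}, rule \eqref{rule} fails.

If $X$ is Fr\'echet, choose the sets $V_n$ to form a base at $0$. The inclusions $\Omega\subset\Omega_n+V_n$ then make $\Omega$ totally bounded and hence compact. $\h$

\medskip
Recall that a \emph{generalized polyhedron} is the intersection of a polyhedron with a closed affine set. The examples of \cite{lnty} show that separation fails for certain sets of this kind. For the normal cone rule we obtain a complete statement.

\begin{Corollary}
Let $P$ be a generalized polyhedron that is neither polyhedral nor a singleton. Then at every $\ox\in P$ rule \eqref{rule} fails for some closed convex set $\Omega$ with $\ox\in\qri(\Omega)$.
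\end{Corollary}
{\bf Proof.} Write $P=P_1\cap A$ with $P_1$ polyhedral and $A$ closed and affine. Since $P$ is not polyhedral, $A-\ox$ has infinite codimension. It contains $K_{\ox}$, which is therefore not polyhedral. $\h$

\section{Generalized Differential Calculus without Polyhedrality}

We now introduce the functions that replace polyhedral ones. The sets $K_x,M_x,A_x,F_x$ below refer to $P:=\dom(f)$.

\begin{Definition}
A proper convex function $f\colon X\to(-\infty,\infty]$ is {\sc admissible} if the following conditions hold:
\begin{enumerate}[label={\rm(A\arabic*)},leftmargin=3em]
\item There is no infinite sequence $F_{x_0}\subsetneq F_{x_1}\subsetneq\cdots$ with $x_n\in P$.
\item Every affine set that meets $P$ in exactly one point is finite-dimensional.
\item For every $x\in P$ and every affine function $a\colon A_x\to\R$ with $a\le f$ on $A_x$, the set
\[
\mathcal E(a):=\big\{b\colon X\to\R\text{ continuous and affine}\;\big|\;b\le f\text{ on }X,\ b=a\text{ on }A_x\big\}
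\]
is nonempty, and $\sup\{b(y)\mid b\in\mathcal E(a)\}=\infty$ for all $y\notin x+K_x$.
\end{enumerate}
We say that $f$ is of {\sc finite type} if every $M_x$ has finite codimension.
\end{Definition}

\begin{Remark}\label{rem}{\rm
(i) Functions of finite type, and so all proper convex functions on $\R^n$, satisfy (A1) and (A2). Indeed, $F_x\subsetneq F_y$ implies $M_x\subsetneq M_y$, and a subspace $W$ with $(x+W)\cap P=\{x\}$ satisfies $W\cap M_x=\{0\}$.

(ii) If $K_x$ is closed, the second requirement in (A3) follows from the first. The reason is that $\mathcal E(a)$ is stable under adding $\la x^*,\cdot-x\ra$ with $x^*\in K_x^\circ$.

(iii) By (HB), $f$ always has an affine minorant $a$ on $A_x$. Consequently, (A3) implies that $M_x$ is closed. Indeed, if $v\notin M_x$, then one of the points $x\pm v$ lies outside $x+K_x$, and two members of $\mathcal E(a)$ differ at that point. The linear part of their difference is continuous and vanishes on $M_x$ but not at $v$.}
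\end{Remark}

The remaining results are derived from the next theorem. Its qualification condition is the one used in \cite{cmns}:
\begin{equation}\label{QC}
\dom(f)\cap\qri\big(\dom(g)\big)\ne\emp.
\end{equation}

\begin{Theorem}{\bf(sandwich characterization of admissibility).}\label{sandwich}
For a proper convex function $f$ on an LCTV space $X$ the following are equivalent:
\begin{enumerate}
\item $f$ is admissible.
\item For every convex function $g\colon X\to[-\infty,\infty]$ satisfying \eqref{QC} and $-g\le f$, there is a continuous affine function $b$ with $-g\le b\le f$.
\item The assertion in {\rm(b)} holds for all proper convex functions $g$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} We first prove that (a) implies (b). Put $\Omega:=\dom(g)$.

\emph{Step 1: choice of a face.} By (A1), there is a point $x\in P\cap\qri(\Omega)$ for which $F_x$ is maximal among the faces generated by such points. Translate so that $x=0$, and write $K:=K_0$ and $M:=M_0$. Let $y\in P\cap\Omega$. By Lemma~\ref{faces}, we have $y/2\in P\cap\qri(\Omega)$, $F_0\subset F_{y/2}$, and $y\in F_{y/2}$. Maximality gives $y\in F_0$. Hence $K\cap\cone(\Omega)\subset M$. Define
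\[
C:=\cone(\Omega)+M,\qquad W:=C-C.
\]
Then $C\cap K=M$, and $C$ is dense in $W$ because $0\in\qri(\Omega)$.

\emph{Step 2: reduction to finite dimensions.} Use (A1) again to choose $z\in P\cap W$ with $F_z$ maximal among the faces generated by points of $P\cap W$. The same midpoint argument gives $P\cap W\subset F_z$. In particular, $0\in F_z$, so $A_z=M_z\supset M$. The subspace $W_1:=W\cap M_z$ is closed in $W$ by Remark~\ref{rem}(iii). An algebraic complement of $W_1$ in $W$ meets $P$ only at $0$, so $V:=W/W_1$ is finite-dimensional by (A2). Let $\rho\colon W\to V$ be the quotient map. The set $\rho(C)$ is convex and dense, hence $\rho(C)=V$.

We need the known fact that $C\cap W_1$ is dense in $W_1$; cf.\ \cite{yamabe}. To verify it, take a basis $\{e_i\}$ of $V$ and points $c_i^\pm\in C$ with $\rho(c_i^\pm)=\pm e_i$, and put
\[
s\Big(\sum_it_ie_i\Big):=\sum_i\big(\max\{t_i,0\}c_i^++\max\{-t_i,0\}c_i^-\big).
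\]
The mapping $w\mapsto w+s(-\rho(w))$ is a continuous retraction of $W$ onto $W_1$ that carries $C$ into $C\cap W_1$. This gives the claimed density.

Suppose that $z\notin M$. The algebraic interior of $F_z$ in $M_z$ contains $z$, and each of its points $y$ satisfies $M_y=M_z$. It misses $C$, since $y\in C\cap P$ implies $y\in F_0$ and thus $M_y\subset M\ne M_z$. Algebraic separation yields a linear functional $\lambda$ on $M_z$ with
\[
\lambda\le0\text{ on }F_z,\qquad\lambda\ge0\text{ on }C\cap W_1,\qquad\lambda(z)<0.
\]
Take an affine minorant $a'$ of $f$ on $A_z$. Then $a'+\lambda$ is another one. Both are continuous by (A3), so $\lambda$ is continuous. Since $z\in W_1$, density gives $\lambda(z)\ge0$, a contradiction.

Therefore $z\in F_0$, and so $M_z=M=W_1$. We have shown that
\begin{equation}\label{reduce}
V=W/M\text{ is finite-dimensional},\qquad K\cap W=M,\qquad\cone(\rho(\Omega))=V.
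\end{equation}

\emph{Step 3: a sandwich on $M$.} Consider the convex function
\[
\nu(u):=\inf\big\{f(p)+g(y)\;\big|\;p\in F_0,\ y\in\Omega\cap M,\ p-y=u\big\},\quad u\in M.
\]
We have $0\le\nu(0)<\infty$ and $F_0\subset\dom(\nu)$. By (HB), $\nu\ge\xi$ for some linear functional $\xi$ on $M$. Thus $-g(y)-\xi(y)\le f(p)-\xi(p)$ for all $y\in\Omega\cap M$ and $p\in F_0$. The number $c:=\inf_{F_0}(f-\xi)$ is finite, and $a:=\xi+c$ satisfies $-g\le a\le f$ on $M$.

\emph{Step 4: choice of an extension.} Fix $b_0\in\mathcal E(a)$ and put
\[
\gamma(v):=\inf\big\{g(y)+b_0(y)\;\big|\;y\in\Omega,\ \rho(y)=v\big\},\quad v\in V.
\]
This function is convex, and $0\le\gamma(0)<\infty$. By \eqref{reduce} and (HB), there is $\mu\in V^*$ with
\begin{equation}\label{mu}
g+b_0\ge\mu\circ\rho\quad\text{on }\Omega.
\end{equation}
For $b\in\mathcal E(a)$ the function $b_0-b$ vanishes on $M$, so on $W$ it equals $\eta_b\circ\rho$ for some $\eta_b\in V^*$. The set $D:=\{\eta_b\mid b\in\mathcal E(a)\}$ is nonempty and convex. If $y\in W$ and $\rho(y)\ne0$, then $y\notin K$ by \eqref{reduce}, and (A3) gives $\inf_{\eta\in D}\eta(\rho(y))=-\infty$. Hence $D$ lies in no half-space of the finite-dimensional space $V^*$, and so $D=V^*$. Choose $b\in\mathcal E(a)$ with $\eta_b=\mu$. Then $b\le f$, and \eqref{mu} says that $-g\le b$. This proves (b).

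Clearly (b) implies (c). It remains to derive (a) from (c).

\emph{Step 5: verification of} (A3). Let $A$ be any affine set meeting $P$, and let $a$ be an affine minorant of $f$ on $A$. Apply (c) to the function equal to $-a$ on $A$ and to $\infty$ elsewhere. We obtain a continuous affine function $b\le f$ with $b-a\ge0$ on $A$. This difference is a constant $c\ge0$, so $b-c$ is a continuous affine minorant of $f$ extending $a$.

Taking $A=A_x$ gives some $b_0\in\mathcal E(a)$. For $v\notin K_x$ take $A=A_x+\R v$ and define $\tau(x+m+tv):=t$ for $m\in M_x$. Then $\tau\le0$ on $P\cap A$, so $b_0+r\tau\le f$ on $A$ for all $r\ge0$. Extending these functions gives members of $\mathcal E(a)$ with arbitrarily large values at $x+v$.

\emph{Step 6: verification of} (A1) \emph{and} (A2). We claim that
\begin{equation}\label{meets}
(x+U)\cap P\ne\emp\quad\text{for every }x\in P\text{ and every set }U\text{ of the form \eqref{U}}.
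\end{equation}
Otherwise define $g(x):=-f(x)$, $g:=-f(x)-1$ on $x+U$, and $g:=\infty$ elsewhere. This function is proper and convex, $x\in\qri(\dom(g))$, and $-g\le f$. The function $b$ given by (c) satisfies $b\ge f(x)+1$ on $x+U$. By continuity $b(x)\ge f(x)+1$, which contradicts $b\le f$.

Condition (A2) follows at once from \eqref{meets}. Suppose that $F_{x_0}\subsetneq F_{x_1}\subsetneq\cdots$, and translate so that $x_0=0$. Then $A_{x_n}=M_{x_n}$ contains $x_1,\ldots,x_n$, and $P\subset x_n+K_{x_n}=K_{x_n}$. Since $x_{n+1}\notin F_{x_n}$ by Lemma~\ref{faces}(b), we have $-x_{n+1}\notin K_{x_n}$. The vectors $w_n:=-x_{n+1}$ are therefore independent. A combination of $w_0,\ldots,w_n$ with positive last coefficient lies outside $K_{x_n}$, and hence outside $P$. This contradicts \eqref{meets} and proves (A1). $\h$

\medskip
For subdifferentials the exact condition involves only the directional derivative
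\[
f'(\ox;u):=\inf_{t>0}\frac{f(\ox+tu)-f(\ox)}{t}.
\]

\begin{Theorem}{\bf(characterization of the subdifferential sum rule).}\label{subdiff}
Let $f$ be proper and convex, and let $\ox\in\dom(f)$. The equality
\begin{equation}\label{sum}
\partial(f+g)(\ox)=\partial f(\ox)+\partial g(\ox)
\end{equation}
holds for every proper convex function $g$ that is finite at $\ox$ and satisfies \eqref{QC} if and only if $f'(\ox;\cdot)$ is proper and admissible. If $f$ itself is admissible, this is the case at every $\ox\in\dom(f)$.
\end{Theorem}
{\bf Proof.} Normalize $\ox=0$ and $f(0)=0$, and put $p:=f'(0;\cdot)$. Then $p\le f$, $\dom(p)=K_0$, and $\partial f(0)=\{y^*\in X^*\mid y^*\le p\}$. The inclusion ``$\supset$'' in \eqref{sum} always holds.

Let $g$ be as in the statement, with $g(0)=0$, and let $x^*\in\partial(f+g)(0)$. For $u\in\dom(g)$ and $0<t\le1$, convexity gives $\la x^*,u\ra\le f(tu)/t+g(u)$. Thus $x^*-g\le p\le f$. If either $p$ or $f$ is admissible, Theorem~\ref{sandwich} yields a continuous affine function $b$ with $x^*-g\le b\le f$. Then $b(0)=0$, $b\in\partial f(0)$, and $x^*-b\in\partial g(0)$, which proves \eqref{sum}.

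Conversely, suppose that \eqref{sum} holds for all the indicated partners. The choice $\delta_{\{0\}}$ gives $\partial f(0)\ne\emp$, so $p$ is proper. We verify Theorem~\ref{sandwich}(c) for $p$. Let $g$ be proper and convex with domain $\Omega$, let $-g\le p$, and let $u_0\in K_0\cap\qri(\Omega)$. Define
\[
h(u):=\max\Big\{-1,\ \inf\big\{r\;\big|\;(u,r)\in\cone(\epi(g))\big\}\Big\}.
\]
This function is proper and convex with domain $\cone(\Omega)$. The positive homogeneity of $p$ gives $-h\le p\le f$ and $h(0)=0$. For small $t>0$ we have $tu_0\in\dom(f)$. Moreover, the cone
\[
\cone\big(\dom(h)-tu_0\big)=\cone(\Omega-u_0)+\R u_0
\]
has a subspace as its closure. Thus \eqref{sum} applies to $h$. Since $0\in\partial(f+h)(0)$, there is $y^*\in X^*$ with $y^*\le p$ and $-y^*\le h$. For $u\in\Omega$ and small $t>0$ we get
\[
-t\la y^*,u\ra\le h(tu)\le\max\{-1,tg(u)\}=tg(u).
\]
Hence $-g\le y^*\le p$, as required. $\h$

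\medskip
New admissible functions can be built from known ones without any qualification condition.

\begin{Proposition}\label{stable}\leavevmode
\begin{enumerate}
\item Let $f$ be admissible on $Y$, and let $T\colon X\to Y$ be a continuous affine mapping with $f\circ T$ proper. Then $f\circ T$ is admissible. It is of finite type if $f$ is.
\item If $f_1,f_2$ are admissible of finite type and $f_1+f_2$ is proper, then $f_1+f_2$ is admissible of finite type.
\end{enumerate}
\end{Proposition}
{\bf Proof.} (a) Let $g$ be proper and convex with domain $\Omega$, and suppose that $-g\le f\circ T$ and $\dom(f)\cap T(\qri(\Omega))\ne\emp$. The convex function $h(y):=\inf\{g(x)\mid Tx=y\}$ has domain $T(\Omega)$ and satisfies $-h\le f$. The continuity of $T$ gives $T(\qri(\Omega))\subset\qri(T(\Omega))$. By Theorem~\ref{sandwich}(b), there is a continuous affine function $b$ on $Y$ with
\begin{equation}\label{comp}
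-g\le b\circ T\quad\text{and}\quad b\le f.
\end{equation}
Hence $f\circ T$ satisfies Theorem~\ref{sandwich}(c). The subspace $M_x$ for $f\circ T$ contains the preimage of $M_{Tx}$ under the linear part of $T$, which gives the last assertion.

(b) For the function $(x_1,x_2)\mapsto f_1(x_1)+f_2(x_2)$, the cones $K$ and the subspaces $M$ are products of those for $f_1$ and $f_2$. So this function is of finite type. An affine minorant on $A_{x_1}\times A_{x_2}$ splits into affine functions $a_1,a_2$ of the two variables, with
\[
\inf_{A_{x_1}}(f_1-a_1)+\inf_{A_{x_2}}(f_2-a_2)\ge0.
\]
After moving a constant from one summand to the other, we have $a_i\le f_i$ on $A_{x_i}$. Sums of members of $\mathcal E(a_1)$ and $\mathcal E(a_2)$ then verify (A3). Now apply (a) to $x\mapsto(x,x)$. $\h$

\begin{Example}\label{poly}{\rm
A finite continuous convex function is admissible of finite type: here $A_x=X$, and its affine minorants are locally bounded above and hence continuous. The function $\delta_{(-\infty,0]}$ on $\R$ is also admissible. By Proposition~\ref{stable}, every proper polyhedral function is admissible of finite type. Thus Theorem~\ref{subdiff} contains \cite[Corollary~5.3]{cmns}.}
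\end{Example}

\begin{Example}\label{quad}{\rm
Consider on $\R^2$ the quadratic-over-linear function
\[
q(u,t):=\sup_{s\in\R}(2su-s^2t).
\]
It equals $u^2/t$ for $t>0$, vanishes at the origin, and is $\infty$ elsewhere. Condition (A3) needs checking only at the origin, where a minorant is a constant $c\le0$. Its extensions $2su-s^2t+c$ have supremum $\infty$ outside $K_0=\dom(q)$. So $q$ is admissible, although $K_0$ is not even closed. By Proposition~\ref{stable}, every proper function
\[
x\mapsto h(x)+\delta_Q(x)+\sum_{i=1}^mq(T_ix)
\]
is admissible when $h$ is finite, convex, and continuous, $Q$ is polyhedral, and the mappings $T_i\colon X\to\R^2$ are continuous and affine.}
\end{Example}

\begin{Example}\label{box}{\rm
Let $P:=\{x\in\ell^2\mid|x_i|\le1\text{ for all }i\}$. For $x\in P$ the set $I:=\{i\mid|x_i|=1\}$ is finite, and $\sup_{i\notin I}|x_i|<1$. Thus $K_x=\{u\mid x_iu_i\le0,\ i\in I\}$ is polyhedral, and $F_x$ is a neighborhood of $x$ in $A_x$. An affine function $a$ on $A_x$ that is nonpositive on $F_x$ is therefore continuous. Let $R$ be the mapping that resets the coordinates in $I$ to those of $x$. Then $R(P)=F_x$, so $a\circ R\in\mathcal E(a)$. By Remark~\ref{rem}, $\delta_P$ is admissible of finite type. Since $P$ contains no line, it fails the separation property of Theorem~\ref{separation}.}
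\end{Example}

The last example shows that (A1) and (A2) cannot be replaced by finite type, even for lower semicontinuous functions on a Hilbert space.

\begin{Example}{\rm
In $\ell^2$ put $X_n:=\{x\mid x_j=0\text{ for }j<n\}$, and consider the closed convex sets
\[
D_n:=\Big\{d\in X_n\;\Big|\;d_k\le-\sum_{j>k}d_j^2\ \text{ for all }k\ge n\Big\}.
\]
Any $d\in D_n$ can be completed to an element of $D_1$ by choosing $d_{n-1},\ldots,d_1$ in this order, and each choice may be arbitrarily negative. Let $f:=\sigma_{D_1}$, so that $f=\sigma_{D_n}$ on $X_n$. For $x\in X_n$ we have $f(x)\le\|x\|^2/(4x_n)$ if $x_n>0$, and $f(x)=\infty$ if $x_n<0$. Thus $P=\dom(f)$ consists of $0$ and the vectors whose first nonzero coordinate is positive.

If this coordinate of $x\in P$ has index $n$, then $K_x=P\cup X_n$ and $A_x=X_n$. Also $M_0=\{0\}$, so $f$ is not of finite type. The faces $F_x$ are $\{0\}$ and the sets $P\cap X_n$, which gives (A1). Condition (A2) holds because $P\cup(-P)=\ell^2$.

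At $0$, condition (A3) is verified by the functions $\la d,\cdot\ra+c$ with $d\in D_1$. An affine minorant of $f$ on $X_n$ is bounded above near the $n$th unit vector, so it is continuous. It therefore equals $\la d,\cdot\ra+c$ with $d\in D_n$ and $c\le0$, and each completion of $d$ gives an extension. If $y\notin P\cup X_n$, its first nonzero coordinate $y_k$ is negative and $k<n$. Keeping the later coordinates of the completion fixed and letting $d_k\to-\infty$ makes the value at $y$ tend to $\infty$. Hence $f$ is admissible.}
\end{Example}

\section{Conjugate Calculus and Duality in Nonpolyhedral Settings}

In view of Example~\ref{poly}, the next theorem contains the conjugate and duality results of \cite[Theorems~6.3--6.5 and~6.7]{cmns}. It also shows that no larger class of functions is possible. The symbols $\min$ and $\max$ indicate attainment.

\begin{Theorem}{\bf(characterization of conjugate calculus and strong duality).}\label{duality}
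For a proper convex function $f$ on an LCTV space $Y$ the following are equivalent:
\begin{enumerate}
\item $f$ is admissible.
\item For every LCTV space $X$, every continuous linear mapping $T\colon X\to Y$, and every proper convex function $g$ on $X$ with $\dom(f)\cap T(\qri(\dom(g)))\ne\emp$, we have
\[
(g+f\circ T)^*(x^*)=\min_{y^*\in Y^*}\big\{g^*(x^*-T^*y^*)+f^*(y^*)\big\}\quad\text{for all }x^*\in X^*.
\]
\item For every proper convex function $g$ on $Y$ satisfying \eqref{QC}, we have
\[
(f+g)^*(z^*)=\min_{y^*\in Y^*}\big\{f^*(y^*)+g^*(z^*-y^*)\big\}\quad\text{for all }z^*\in Y^*.
\]
\item For every proper convex function $g$ on $Y$ satisfying \eqref{QC}, we have
\[
\inf_{y\in Y}\big\{f(y)+g(y)\big\}=\max_{y^*\in Y^*}\big\{-f^*(y^*)-g^*(-y^*)\big\}.
\]
\end{enumerate}
\end{Theorem}
{\bf Proof.} Assume (a). The inequality ``$\le$'' in (b) follows from the definition of conjugates. We may therefore suppose that $\beta:=(g+f\circ T)^*(x^*)$ is finite. Then $x^*-g-\beta\le f\circ T$. Applying \eqref{comp} to $g-x^*+\beta$ gives $y^*\in Y^*$ and $c\in\R$ with
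\[
x^*-g-\beta\le T^*y^*+c\quad\text{and}\quad y^*+c\le f.
\]
Hence $g^*(x^*-T^*y^*)\le\beta+c$ and $f^*(y^*)\le-c$, which proves (b).

Taking the identity for $T$ yields (c), and taking $z^*=0$ in (c) yields (d). Finally, assume (d), and let a proper convex function $g$ satisfy \eqref{QC} and $-g\le f$. Then $f^*(y^*)+g^*(-y^*)\le0$ for some $y^*$. The function $b:=y^*-f^*(y^*)$ satisfies $-g\le b\le f$, and (a) follows from Theorem~\ref{sandwich}. $\h$

\medskip
For indicator functions, admissibility takes a simpler form and is already detected by support functions.

\begin{Theorem}{\bf(characterization of the support function rule).}\label{support}
For a convex set $P$ with at least two points in an LCTV space $X$ the following are equivalent:
\begin{enumerate}
\item For every convex set $\Omega$ with $P\cap\qri(\Omega)\ne\emp$ and every $x^*\in X^*$, we have
\[
\sigma_{P\cap\Omega}(x^*)=\min\big\{\sigma_P(x_1^*)+\sigma_\Omega(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
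\]
\item $P$ is quasi-polyhedral, and for each $x\in P$ every affine function on $A_x$ that is nonpositive on $F_x$ has a continuous affine extension to $X$ that is nonpositive on $P$.
\item $\delta_P$ is admissible.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Remark~\ref{rem} shows that (b) implies (c), and Theorem~\ref{duality} shows that (c) implies (a).

Assume (a). If $x^*\in N(\ox;P\cap\Omega)$, then a minimizing pair satisfies $\sigma_P(x_1^*)+\sigma_\Omega(x_2^*)=\la x^*,\ox\ra$. This forces $x_1^*\in N(\ox;P)$ and $x_2^*\in N(\ox;\Omega)$. Hence $P$ is quasi-polyhedral by Theorem~\ref{normal}.

Fix $x\in P$ and translate so that $x=0$. Let $\lambda$ be linear on $M_0$ with $\lambda\le c$ on $F_0$. Suppose that $\lambda$ is discontinuous. Then $F_0$ contains some $y\ne0$, and we choose $x^*\in X^*$ with $\la x^*,y\ra>c$. The subspace $\Omega:=\{u\in M_0\mid\lambda(u)=\la x^*,u\ra\}$ is dense in $M_0$, so $\sigma_\Omega=\sigma_{M_0}$. Applying (a) to both $\Omega$ and $M_0$ gives $\sigma_{F_0}(x^*)=\sigma_{P\cap\Omega}(x^*)\le c$, a contradiction.

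Thus $\lambda$ extends to an element of $X^*$. Applying (a) to this element with $\Omega=M_0$ gives $x_1^*$ that agrees with $\lambda$ on $M_0$ and satisfies $\sigma_P(x_1^*)\le c$. Then $x_1^*-c$ is the required extension of $\lambda-c$. $\h$

\begin{Corollary}
For convex sets with at least two points, each property below implies the next, and none of the implications can be reversed in general:
\begin{enumerate}
\item polyhedrality;
\item the separation property of Theorem~{\rm\ref{separation}(a)};
\item the support function rule of Theorem~{\rm\ref{support}(a)};
\item the normal cone rule of Theorem~{\rm\ref{normal}(b)} at every point.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Only the passage from (b) to (c) remains to be checked. Under (b), the set $P$ is quasi-polyhedral by Theorem~\ref{separation}. Let $a$ be affine on $A_x$ and nonpositive on $F_x$. If $a$ is constant, it extends trivially. Otherwise $\Omega:=\{y\in A_x\mid a(y)>0\}$ is nonempty, equals its quasi-relative interior, and misses $P$. Separation gives a continuous affine function $b$ that is nonpositive on $P$, nonnegative on $\Omega$, and positive somewhere on $\Omega$. On $A_x$ we then have $b=\kappa a+\mu$ with $\kappa,\mu\ge0$, and $\kappa>0$ because $b(x)\le0$. The function $(b-\mu)/\kappa$ verifies Theorem~\ref{support}(b).

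Examples~\ref{parabola} and~\ref{box} show that the first two implications are strict. For the third, take the convex set
\[
P:=\big\{(s,t)\in\R^2\;\big|\;t>(\max\{s,0\})^2\big\}\cup\big\{(s,0)\;\big|\;s<0\big\}.
\]
Each $K_x$ is the plane or the closed upper half-plane, so (d) holds. The function $s$ on the horizontal axis is nonpositive on $F_{(-1,0)}$. Each of its affine extensions $s+\beta t$ is positive at $(s,2s^2)\in P$ for small $s>0$, so (c) fails. $\h$

\begin{Remark}{\rm
As in \cite{cmns}, the partners $\Omega$ and $g$ range over all convex sets and functions. Theorem~\ref{normal} shows that for normal cones it makes no difference to allow only closed partners. The other necessity proofs use partners that need not be closed or lower semicontinuous, and we do not claim the corresponding statement for them.}
\end{Remark}

\end{document}
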